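# Conditional Inference with Higher-Order Kernels via Signed Thinning of Unconditional Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common way to learn about the distribution of $Y$ given $X=x_0\in\mathbb R^d$ is to pass the observations with $X$ near $x_0$ to a method built for iid data. This amounts to a uniform kernel, which cannot exploit more than two derivatives. We show that an arbitrary iid method can be used with a kernel of any order. Kernel weights, including negative ones, are treated as inclusion probabilities, and the method is averaged over subsamples.

We assume $n$ iid observations and a sufficiently smooth design density. The likelihood ratios of the conditional laws must be uniformly close to one near $x_0$ and have smoothness $s$ in $x$. The outcome space is arbitrary, and no smoothness in the outcome is required.

With undersmoothing, the averaged version of every Hilbert-space-valued estimator has at most $1+o(1)$ times the mean squared error that the original has on a genuine sample from the target law. The genuine sample has binomial size, with mean asymptotic to the kernel's effective sample size. Every test based on $m$ draws from the target has a randomized counterpart with asymptotically the same power function if $m=o(n^{2s/(2s+d)})$, and this range cannot be enlarged. In contrast, once $m\gg n^{4/(4+d)}$, no algorithm can produce the $m$ draws themselves with vanishing total variation error uniformly over the model. As an application, Hutson's quantile interval yields randomized conditional confidence sets whose coverage error keeps improving beyond two derivatives.

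## 1 Introduction

Much of statistics is designed for an iid sample from the distribution of interest. When that distribution is the law $P_0$ of an outcome given a particular value $x_0$ of a continuous covariate, no such sample is available. It is then natural to collect the outcomes whose covariates lie within $h$ of $x_0$ and proceed as if they came from $P_0$. Order statistic intervals, distribution-free bands, permutation tests and conformal prediction sets can all be made conditional in this way.

Kaplan (2012) develops this approach for quantiles. He carries the high-order accuracy of Hutson's (1999) interval, one of the IDEAL methods, to the conditional setting. The price is a bias of order $h^2$, however smooth the model is. Removing that bias takes a higher-order kernel, some of whose weights are negative, and an iid method has no evident way to accept a negative observation. Kaplan (2012, §3) leaves open whether his approach can be combined with such a kernel. Goldman and Kaplan (2017) identify this as its theoretical bottleneck.

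We answer the question for all iid methods at once. If weights $q_i$ lie in $[0,1]$, we can retain observation $i$ with probability $q_i$, apply the method, and average over the selection. The average is a polynomial in the weights, so it is also defined for negative weights. We call this operation *signed thinning*. Its coefficients can be exponentially large in total, so one might expect it to be useless. In fact the requirement $q(1-q)\ge0$ only has to hold on average given the outcome. Under that condition, every statistic has the same mean as on a genuine sample from the weighted population, and no larger variance (Theorem 1). The condition is also necessary.

This has three consequences under the assumptions of Section 3, which concern smoothness in $x$ only. Let $s$ be the smoothness of the conditional law, and suppose the design density has smoothness at least $s-1$.

1. Mean squared error bounds for iid estimators carry over at the kernel's effective sample size. With undersmoothing, the asymptotic loss is nil. Coverage and length bounds for confidence sets carry over up to a constant factor, without randomization (Theorem 3).
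2. Entire power functions carry over to randomized tests, for target sample sizes $o(n^{2s/(2s+d)})$. This range is sharp. For rejection probabilities bounded away from zero and one, the error is optimal up to a logarithmic factor (Theorems 4 and 6).
3. These results cannot be obtained by constructing a better local sample. Whether it is selected, perturbed or simulated, such a sample cannot imitate more than order $n^{4/(4+d)}$ draws uniformly over the model (Theorem 6).

In practice, signed thinning is a sum over all subsamples of the window, and we do not claim that it is fast in general. For L-statistics and for Hutson's interval it takes polynomial time (Section 5).

Earlier results covering all iid methods rest on total variation approximations to a local sample. Falk et al. (2010, Theorem 3.5.2) show that $m=o(n^{4/(4+d)})$ nearest neighbors suffice at a smooth interior point. Bugni et al. (2026), from whom we take the term "ideal" for a sample from $P_0$, obtain $m=o(n^{2/(2+d)})$ under quadratic mean differentiability, including at boundary points. Higher smoothness has been exploited for particular statistics, for example by Fan and Liu (2016) for quantiles and by Calonico et al. (2022) for Wald intervals. Stute's (1991) conditional U-statistics put kernel weights on a statistic of fixed order. Here the order grows as fast as the minimax theory permits.

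Several ingredients are borrowed. Averaging over subsamples is subagging (Bühlmann and Yu, 2002), and thinning with "probabilities" outside $[0,1]$ underlies the estimator of Good and Toulmin (1956). The variance bound uses the mechanism of Hoeffding's (1948) decomposition. For Poisson processes, Surgailis (1984) shows that operators lifted in this way can be $L^2$ contractions without being positive. Tensorization with a complex parameter comes from the study of hypercontractivity (Beckner, 1975). Our impossibility argument is in the spirit of the lower bounds for sample amplification in Axelrod et al. (2022).

Section 2 develops signed thinning without reference to covariates. Section 3 gives the setup and the bias. Section 4 contains the conditional results and their optimality, and Section 5 treats computation. We write $|\cdot|$ for a Hilbert or Euclidean norm, $\|x\|$ for the max-norm on $\mathbb R^d$, $\|\cdot\|_r$ for an $L^r$ norm, and $\operatorname{Var}(Z)=E|Z-EZ|^2$. Acronyms are those for confidence interval (CI), coverage probability error (CPE), mean squared error (MSE), and total variation (TV). Proofs are in the appendix.

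## 2 Signed thinning theory

Let $(q_i,Y_i)$, $i=1,\dots,n$, be iid. The outcome $Y_i$ lies in a measurable space $\mathcal Y$. The weight $q_i$ is real with finite variance, and $\pi\equiv Eq_i\in(0,1)$.

A *procedure* $\varphi$ measurably assigns a point of a separable Hilbert space $H$ to each finite sequence of outcomes, including the empty one. It may be an estimate, an estimated function, the rejection probability of a test, or the probability that a confidence set contains a given value.

**Definition 1** (signed thinning)**.** With $Y_S=(Y_i)_{i\in S}$ listed in sample order,
$$
\varphi^q\equiv\sum_{S\subseteq\{1,\dots,n\}}\ \prod_{i\in S}q_i\prod_{i\notin S}(1-q_i)\ \varphi(Y_S). \tag{1}
$$
The *ideal sample* from a distribution $P$ consists of a $\mathrm{Binomial}(n,\pi)$ number of iid draws from $P$. Its expected size is $k\equiv n\pi$, and $\varphi_P$ denotes $\varphi$ applied to it.

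If $q_i$ indicates membership in a window, (1) is just $\varphi$ applied to the local sample, whose size is likewise binomial. In general, what matters is the pair of measures
$$
M_j(A)\equiv E\big[q_i^j\,1\{Y_i\in A\}\big],\qquad j=1,2.
$$

**Theorem 1.** *Suppose $M_2\le\rho M_1$ for some $\rho\in(0,1]$. Then $P\equiv M_1/\pi$ is a probability distribution, and the following hold for every $n$ and every procedure with $E|\varphi_P|^2<\infty$.*

*(i) $E\varphi^q=E\varphi_P$ and $\operatorname{Var}(\varphi^q)\le\rho\operatorname{Var}(\varphi_P)$.*

*(ii) If also $|q_i|\le\rho$, then for every $r\ge2$ with $17\sqrt{r\rho}\le1$,*
$$
\|\varphi^q-E\varphi_P\|_r\le17\sqrt{r\rho}\,\|\varphi_P-E\varphi_P\|_r .
$$

*Conversely, if $M_1\ge0$ but $M_2\le M_1$ fails, then $\operatorname{Var}(\varphi^q)>\operatorname{Var}(\varphi_P)$ for a procedure that counts the outcomes in some set.*

With $\rho=1$, the condition reads $E[q(1-q)\mid Y]\ge0$. Thus signed weights work for every statistic exactly when they work for counts. No linearization or continuity of $\varphi$ is involved.

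For intuition, regard a deleted observation as one more possible outcome. Thinning then acts separately on each of the $n$ coordinates. The condition makes the action on one coordinate an $L^2$ contraction, and a product of contractions is a contraction. Positivity is never needed.

*Remark.* Suppose the weights are a multiple of some $w_i$, and $E[w^2\mid Y]/E[w\mid Y]$ is constant. The largest permitted multiple gives $k=n(Ew)^2/Ew^2$, the effective sample size of Kish (1965). Part (i) therefore also applies to sampling weights, even unbounded ones.

## 3 Setup

Let $P_x$ be the law of $Y$ given $X=x$, and normalize $x_0=0$. Fix a closed convex cone $\Gamma\subseteq\mathbb R^d$ with nonempty interior. At an interior point $\Gamma=\mathbb R^d$; other choices cover boundary points. Fix $s,s_X>0$, $0<\gamma\le\min\{1,s,s_X\}$ and $L\ge2^d$, and define
$$
b\equiv\min\{s,\ s_X+1\}.
$$
Assumptions A2–A4 are imposed for $x\in\Gamma$ with $\|x\|\le1/L$. Below, $v$ is a multi-index of degree $|v|$.

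**Assumption A1.** The pairs $(X_i,Y_i)$ are iid, $X_i$ has a density $f_X$, and $Y_i$ lies in an arbitrary measurable space.

**Assumption A2.** $f_X(0)\ge1/L$, and $f_X(x)$ is within $L\|x\|^{s_X}$ of a polynomial of degree less than $s_X$ whose coefficients are bounded by $L$.

**Assumption A3.** $P_x$ has a jointly measurable density $\ell_x(y)$ with respect to $P_0$, and $\sup_y|\ell_x(y)-1|\le L\|x\|^\gamma$.

**Assumption A4.** There are functions $\zeta_v$ with $\|\zeta_v\|_{L^2(P_0)}\le L$ such that
$$
\Big\|\ell_x-1-\sum_{1\le|v|<s}x^v\zeta_v\Big\|_{L^2(P_0)}\le L\|x\|^s .
$$

**Assumption A5.** The kernel $K$ is bounded and supported in $\Gamma\cap[-1,1]^d$. It satisfies $\int K=1$, and $\int u^vK(u)\,du=0$ for $1\le|v|<b$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $d,s,s_X,\gamma,L$ and $K$. In particular they do not depend on the procedure, the outcome space, or $P_0$.

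**Definition 2** (conditional method)**.** Let $\kappa\equiv\int K^2$. Given a bandwidth $h$ and a fraction $\lambda\in(0,1)$, apply (1) with
$$
q_i=\lambda K(X_i/h)/\kappa .
$$

The uniform kernel with $\lambda=1$ would give the local sample of Kaplan (2012).

*Remark* (smoothness). A4 is a higher-order version of the expansion used by Falk et al. (2010). Nothing is assumed about dependence on $y$. If a procedure uses $Y$ only through some function of it, such as a censored version, then A3 and A4 are needed only for that function.

*Remark* (unbounded likelihood ratios). Gaussian regression violates A3, but the conclusions about probabilities survive. Suppose A4 holds and $\|\ell_x-1\|_{L^r(P_0)}=O(\|x\|^\gamma)$ for every finite $r$. Clip $\ell_x-1$ at $\pm\|x\|^{\gamma/2}$ and recenter it to have $P_0$-mean zero. By Markov's inequality, this changes $\ell_x$ by $O(\|x\|^a)$ in $L^2(P_0)$ for every $a$. The new model satisfies A3 and A4 with $\gamma/2$ in place of $\gamma$ and a larger $L$. The law of the data in the window changes by $O(nh^a)$ in TV, which is negligible if $h$ shrinks as a power of $n$.

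The bias is that of an ordinary higher-order kernel, now measured for the whole distribution.

**Lemma 2.** *Let A1–A5 hold and $h\le c$. Then:*

*(i) $k=\lambda nh^df_X(0)\kappa^{-1}[1+O(h^\gamma)]$.*

*(ii) $P^{(h)}\equiv M_1/\pi$ is a probability distribution with density $1+B_h$ with respect to $P_0$, where $\sup|B_h|\le Ch^\gamma$ and $\|B_h\|_{L^2(P_0)}\le Ch^b$.*

*(iii) $M_2\le\lambda(1+Ch^\gamma)\pi P_0$ and $M_2\le\lambda(1+Ch^\gamma)M_1$.*

The exponent $b$ has the same form as in Kaplan (2012, Lemma 2), without the cap at two.

## 4 Optimal bandwidth and CPE

### 4.1 Estimators and nonrandomized confidence sets

For a confidence set procedure $\mathcal C$, let $\varphi_t$ be the probability, given the sample, that $t\in\mathcal C$. Define
$$
\hat{\mathcal C}\equiv\{t:\varphi_t^q\ge1/2\},
$$
and let $\mathcal C_{P_0}$ denote $\mathcal C$ applied to the ideal sample from $P_0$.

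**Theorem 3.** *Let A1–A5 hold and $h^\gamma\le c(1-\lambda)$. Put $\eta\equiv Ckh^{2b}/(1-\lambda)$.*

*(i) For every procedure $\varphi$ and every $\theta\in H$,*
$$
E|\varphi^q-\theta|^2\le\min\Big\{E|\varphi_{P^{(h)}}-\theta|^2,\ \ e^{\eta}\,E|\varphi_{P_0}-\theta|^2\Big\}.
$$

*(ii) For every confidence set procedure and every $t$,*
$$
\Pr(t\notin\hat{\mathcal C})\le4e^\eta\Pr(t\notin\mathcal C_{P_0}),\qquad
\Pr(t\in\hat{\mathcal C})\le4e^\eta\Pr(t\in\mathcal C_{P_0}).
$$

If $h\to0$ and $nh^{d+2b}\to0$, we can let $\lambda\to1$ slowly enough that $\eta\to0$. Every estimator then does asymptotically at least as well as it would on an ideal sample from $P_0$ of expected size
$$
k=[1+o(1)]\,nh^df_X(0)\Big/\!\int K^2 .
$$
The converse in Theorem 1 shows that the variance comparison breaks down for any fixed $\lambda>1$.

With $\lambda=1/2$ and $h\asymp n^{-1/(2b+d)}$, the factor $e^\eta$ is bounded and $k\asymp n^{2b/(2b+d)}$. Every iid rate of convergence in MSE therefore yields a conditional rate. The first bound in (i) is useful at larger bandwidths too, when the target is insensitive to the difference between $P^{(h)}$ and $P_0$.

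In (ii), starting from a set with noncoverage at most $\alpha/(4e^\eta)$ gives finite-sample coverage of at least $1-\alpha$. Integrating the second inequality over $t$ shows that expected length or volume grows by at most the factor $4e^\eta$.

### 4.2 Power functions and CPE

High-order accuracy requires matching probabilities rather than bounding them. If $\varphi$ takes values in $[0,1]$, define
$$
\tilde\varphi\equiv\min\{1,\max\{0,\varphi^q\}\}.
$$
This is a randomized test. By Theorem 1(ii), the truncation is rarely active when the rejection probability is away from zero and one.

**Theorem 4.** *Let A1–A5 hold, $h\le c$ and $\lambda\le c$. For every procedure with values in $[0,1]$,*
$$
|E\tilde\varphi-E\varphi_{P_0}|\le C\big(\sqrt k\,h^b+\lambda\big).
$$
*If $\epsilon\le E\varphi_{P_0}\le1-\epsilon$, then, with $c$ and $C$ also depending on $\epsilon$,*
$$
|E\tilde\varphi-E\varphi_{P_0}|\le C\big(\sqrt k\,h^b+e^{-c/\lambda}\big).
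$$

A confidence set follows by inversion. Draw $V$ uniformly on $[0,1]$, independently of the data, and report
$$
\tilde{\mathcal C}\equiv\{t:V\le\tilde\varphi_t\}.
$$
Take $\lambda$ to be a small multiple of $1/\log n$. Any exact iid method then has conditional CPE of order $\sqrt k\,(k\log n/n)^{b/d}$, for $k\ge1$. Its probability of covering any false value is reproduced up to an additional $O(1/\log n)$.

For quantiles we use the following published result (Goldman and Kaplan, 2017, Theorem 4). Suppose a distribution has a density that is positive at its $p$-quantile and twice continuously differentiable near it. Then Hutson's one-sided and two-sided CIs from $m$ iid draws have CPE $O(m^{-1})$. Their calibrated versions have CPE $O(m^{-3/2}\log^3m)$. When a sample is too small to compute the CI, we take it to be the whole line.

**Corollary 5.** *Let A1–A5 hold with scalar $Y$, and let $P_0$ satisfy the preceding density condition. Put $n'=n/\log n$ and $\lambda=c_0/\log n$, with $c_0$ sufficiently small. For Hutson's CI and $h\asymp n'^{-3/(2b+3d)}$, the set $\tilde{\mathcal C}$ covers the $p$-quantile of $P_0$ with CPE*
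$$
O\big(n'^{-2b/(2b+3d)}\big).
$$
*For the calibrated CI and $h\asymp n'^{-2/(b+2d)}$, the CPE is $O\big(n'^{-3b/(2b+4d)}\log^3n\big)$.*

Up to logarithms, these are the one-sided rates of Kaplan (2012, Theorem 3) with $b$ no longer limited to two, and they hold for two-sided inference as well. The first improves on his two-sided rate $n^{-2/(2+d)}$ when $b>3$. As $b\to\infty$, the exponents approach the unconditional values $1$ and $3/2$ in every dimension. We do not claim that these rates are optimal for quantiles in particular.

### 4.3 Optimality

Let $\mathcal P$ consist of all laws for which $X$ is uniform on $[-1,1]^d$, $Y$ takes positive integer values, and A3–A4 hold with $\Gamma=\mathbb R^d$. For a fixed number $m$ of ideal draws, define
$$
\Delta_{\rm test}(n,m)\equiv\sup_\varphi\inf_{\hat\varphi}\sup_{\mathcal P}\big|E\hat\varphi-E_{P_0^m}\varphi\big|,
$$
$$
\Delta_{\rm sample}(n,m)\equiv\inf_{G}\sup_{\mathcal P}\ \mathrm{TV}\big(\text{law of }G,\ P_0^m\big).
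$$
Here $\varphi$ ranges over tests based on $m$ outcomes, and $\hat\varphi$ over tests based on the $n$ observations. The map $G$ is any randomized rule that turns those observations into $m$ outcomes. These quantities are the deficiency for testing problems and Le Cam's full deficiency (Torgersen, 1991). Let $\Delta^\circ_{\rm test}$ be $\Delta_{\rm test}$ with $\varphi$ restricted to take values in $[1/4,3/4]$.

**Theorem 6.** *For every $s>0$, as $n\to\infty$:*

*(i) $\Delta_{\rm test}(n,m)\to0$ if and only if $m=o(n^{2s/(2s+d)})$.*

*(ii) For $(\log n)^2\le m\le n^{2s/(2s+d)}$ and large $n$,*
$$
c\sqrt m\,(m/n)^{s/d}\le\Delta^\circ_{\rm test}(n,m)\le C\sqrt m\,(m\log n/n)^{s/d}.
$$

*(iii) $\Delta_{\rm sample}(n,m)\to1$ whenever $m/n^{4/(4+d)}\to\infty$. This is so even if $P_x$ is known to be a quadratic polynomial in $x$.*

**Discussion: methods versus samples**

For $s>2$, consider
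$$
n^{4/(4+d)}\ll m\ll n^{2s/(2s+d)}.
$$
In this range every test on $m$ ideal draws can be reproduced, yet every attempt to supply the draws fails with asymptotically maximal error. The second-order limit is therefore intrinsic to passing a sample to an unmodified method. It disappears when the method itself is averaged. There is no contradiction, because the event that exposes a fabricated sample depends on the unknown distribution.

**Discussion: assumptions and scope**

Some domination by $P_0$ is necessary. Let $d\ge3$, $s>2$, $X$ be uniform, and $Y$ be binary. For a small $a>0$ and a smooth bump $\chi\ge0$ with $\chi(0)=1$, compare
$$
P_x(Y=1)=a|x|^2\quad\text{with}\quad P_x(Y=1)=a|x|^2+a\tau^s\chi(x/\tau).
$$
Both curves have smoothness $s$. Their chi-squared divergence per observation is $O(\tau^{2s+d-2})$. But $m\gg\tau^{-s}$ ideal draws separate them, by checking whether any outcome equals one. So that test cannot be reproduced once $m\gg n^{s/(2s+d-2)}$, which is below the threshold in Theorem 6(i).

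Comparisons across a fixed number of covariate values need no new argument. Use disjoint windows and attach the window's label to $Y$. The bounds in Lemma 2(ii)–(iii) hold label by label, and they are all that the proofs of Theorems 3 and 4 require. This covers two-sample procedures and the two sides of a regression discontinuity.

The sets $\hat{\mathcal C}$ and $\tilde{\mathcal C}$ need not be intervals. Taking convex hulls preserves lower bounds on coverage, but not the other conclusions. Also, Theorem 4 is informative only for small $\lambda$. Unlike Theorem 3(i), it gives up part of the effective sample size, and its randomization is not asymptotically negligible.

## 5 Computation

Only the $N$ observations with $q_i\ne0$ enter (1). Sort them by outcome. Let $a_{ij}$ and $a'_{ij}$ be the coefficients of $z^j$ in
$$
\prod_{l<i}(1-q_l+q_lz)\quad\text{and}\quad\prod_{l>i}(1-q_l+q_lz),
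$$
respectively. Suppose $\varphi$ is the L-statistic $\sum_jc_{m,j}Y_{m:j}$ on samples of size $m$, and zero on the empty sample. Grouping subsets by the number of retained outcomes on each side of $Y_i$ gives
$$
\varphi^q=\sum_{i=1}^Nq_iY_i\sum_{j,j'}a_{ij}\,a'_{ij'}\,c_{j+j'+1,\,j+1}.
$$
The result is again a weighted sum of order statistics, and it takes $O(N^3)$ arithmetic operations.

Whether Hutson's CI contains $t$ depends only on the number of retained outcomes on each side of $t$ and on the nearest retained outcome on each side. The same grouping computes $\varphi_t^q$ in $O(N^4)$ operations. We have not studied finite-sample performance by simulation.

## 6 Conclusion

Under smoothness in the covariate and domination by the target law, unconditional methods can be combined with kernels of any order. For squared error, the ordinary effective sample size of the kernel applies to every estimator. For tests, the attainable ideal sample size reaches the order $n^{2s/(2s+d)}$ familiar from estimating a single conditional mean (Stone, 1980). When $s>2$, no fabricated sample reaches that size uniformly over the model.

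Two questions remain. One is whether arbitrary power functions can be matched at the full effective sample size. The other is which further classes of procedures can be thinned in polynomial time.

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V., and Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Beckner, W. (1975). Inequalities in Fourier analysis. *Annals of Mathematics*, 102:159–182.

Bugni, F. A., Canay, I. A., and Kim, D. (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Annals of Statistics*, 30:927–961.

Calonico, S., Cattaneo, M. D., and Farrell, M. H. (2022). Coverage error optimal confidence intervals for local polynomial regression. *Bernoulli*, 28:2998–3022.

Falk, M., Hüsler, J., and Reiss, R.-D. (2010). *Laws of Small Numbers: Extremes and Rare Events*. Birkhäuser, third edition.

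Fan, Y. and Liu, R. (2016). A direct approach to inference in nonparametric and semiparametric quantile models. *Journal of Econometrics*, 191:196–216.

Goldman, M. and Kaplan, D. M. (2017). Fractional order statistic approximation for nonparametric conditional quantile inference. *Journal of Econometrics*, 196:331–346. Theorem numbers follow arXiv:1609.09035.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325.

Hutson, A. D. (1999). Calculating nonparametric confidence intervals for quantiles using fractional order statistics. *Journal of Applied Statistics*, 26:343–353.

Kaplan, D. M. (2012). IDEAL inference on conditional quantiles via interpolated duals of exact analytic L-statistics. Working paper, UC San Diego.

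Kish, L. (1965). *Survey Sampling*. Wiley.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8:1348–1360.

Stute, W. (1991). Conditional U-statistics. *Annals of Probability*, 19:812–825.

Surgailis, D. (1984). On multiple Poisson stochastic integrals and associated Markov semigroups. *Probability and Mathematical Statistics*, 3:217–239.

Torgersen, E. (1991). *Comparison of Statistical Experiments*. Cambridge University Press.

## A Theorem 1 proof

Since $M_1\ge M_2/\rho\ge0$, $P$ is a probability distribution. Adjoin a symbol $\varnothing$ to $\mathcal Y$ and let
$$
Q=\pi P+(1-\pi)\delta_\varnothing .
$$
Regard $\varphi$ as a function on $(\mathcal Y\cup\{\varnothing\})^n$ by deleting all copies of $\varnothing$ from its argument. Under $Q^n$ it has the law of $\varphi_P$.

For a function $g$ of one coordinate, define
$$
Tg=q\,g(Y)+(1-q)\,g(\varnothing).
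$$
This respects $Q$-null sets because $M_2\le\rho M_1$. By (1), $\varphi^q=T^{\otimes n}\varphi$. Since $E\,Tg=\int g\,dQ$, the boundedness shown below and Fubini's theorem give $E\varphi^q=E\varphi_P$.

Replace $H$ by its complexification, and write
$$
\bar g=\int g\,dQ,\qquad \sigma_r=\|g-\bar g\|_{L^r(Q)},\qquad u=g-g(\varnothing),\qquad D=Tg-\bar g .
$$
Then $D=qu(Y)-E[qu(Y)]$. For complex $z$, let $T_zg=\bar g+zD$.

**Reduction to one coordinate**

Suppose that, for some $z_0\ge1$,
$$
E|T_zg|^r\le\int|g|^r\,dQ\qquad\text{for all }g\text{ and all }|z|\le z_0. \tag{2}
$$
Apply (2) in one coordinate at a time, holding the others fixed and using Fubini's theorem. This shows that $T_z^{\otimes n}$ is a contraction in $L^r$.

The map $z\mapsto T_z^{\otimes n}(\varphi-E\varphi_P)$ is a polynomial with values in the Banach space $L^r$. It vanishes at $z=0$, and its norm on $|z|\le z_0$ is at most $\|\varphi_P-E\varphi_P\|_r$. Apply Schwarz's lemma after composing with an arbitrary linear functional of norm one. At $z=1$ we obtain
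$$
\|\varphi^q-E\varphi_P\|_r\le z_0^{-1}\|\varphi_P-E\varphi_P\|_r .
$$
It therefore suffices to prove (2), with $z_0=\rho^{-1/2}$ for part (i) and $z_0=1/(17\sqrt{r\rho})$ for part (ii).

**Case $r=2$**

Because $u(\varnothing)=0$ and $\rho\le1$,
$$
E|D|^2=\int|u|^2dM_2-\Big|\int u\,dM_1\Big|^2\le\rho\Big(\int|u|^2dQ-\Big|\int u\,dQ\Big|^2\Big)=\rho\sigma_2^2. \tag{3}
$$
Hence $E|T_zg|^2=|\bar g|^2+|z|^2E|D|^2\le|\bar g|^2+\sigma_2^2$ for $|z|\le\rho^{-1/2}$, which is (2).

**Case of general $r$**

Here $\pi\le\rho\le1/2$, so $|g(\varnothing)-\bar g|\le2\sigma_r$ and $\|u\|_{L^r(Q)}\le3\sigma_r$. Also
$$
E|qu(Y)|^r\le\rho^{r-2}\int|u|^r\,dM_2\le\rho^{r-1}\int|u|^r\,dQ .
$$
Centering at most doubles an $L^r$ norm, so
$$
E|D|^r\le6^r\rho^{r-1}\sigma_r^r. \tag{4}
$$

The second derivative of $x\mapsto|x|^r$ has norm at most $r^2|x|^{r-2}$. For $x,y\ge0$,
$$
(x+y)^{r-2}\le e\,x^{r-2}+r^{r-2}y^{r-2},
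$$
as is seen by considering $y\le x/(r-1)$ and $y>x/(r-1)$ separately. Taylor's theorem and $ED=0$ give
$$
E|\bar g+zD|^r\le|\bar g|^r+\frac{er^2}{2}|\bar g|^{r-2}|z|^2E|D|^2+\frac{r^r}{2}|z|^rE|D|^r .
$$
Insert (3), (4) and $|z|\le1/(17\sqrt{r\rho})$. The coefficient of $|\bar g|^{r-2}\sigma_2^2$ is at most $er/578\le r/4$. The coefficient of $\sigma_r^r$ is at most
$$
\frac r2\Big(\frac6{17}\Big)^r(r\rho)^{r/2-1}\le\Big(\frac{6\sqrt2}{17}\Big)^r\le2^{-r}.
$$
Thus
$$
E|T_zg|^r\le|\bar g|^r+\frac r4|\bar g|^{r-2}\sigma_2^2+2^{-r}\sigma_r^r. \tag{5}
$$

We now bound $\int|g|^rdQ$ from below in two ways. First, by Jensen's inequality and convexity,
$$
\int|g|^rdQ\ge\big(|\bar g|^2+\sigma_2^2\big)^{r/2}\ge|\bar g|^r+\frac r2|\bar g|^{r-2}\sigma_2^2 .
$$
Second, the parallelogram law gives Clarkson's inequality,
$$
\Big|\frac{g+\bar g}2\Big|^r+\Big|\frac{g-\bar g}2\Big|^r\le\frac{|g|^r+|\bar g|^r}2 .
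$$
The first term has integral at least $|\bar g|^r$, so
$$
\int|g|^rdQ\ge|\bar g|^r+2^{1-r}\sigma_r^r .
$$
The average of these two lower bounds is the right side of (5). This proves (2).

**Converse**

Suppose $M_2(A)>M_1(A)$, and let $\varphi$ count the outcomes in $A$. Then $\varphi^q=\sum_iq_i1\{Y_i\in A\}$, and
$$
\operatorname{Var}(\varphi^q)=n[M_2(A)-M_1(A)^2]>n[M_1(A)-M_1(A)^2]=\operatorname{Var}(\varphi_P).\qquad\blacksquare
$$

## B Lemma 2 proof

A change of variables gives, for $j=1,2$,
$$
\frac{dM_j}{dP_0}(y)=\Big(\frac\lambda\kappa\Big)^jh^d\int K(u)^jf_X(hu)\,\ell_{hu}(y)\,du .
$$
By A2 and A3, $f_X(hu)\ell_{hu}(y)=f_X(0)[1+O(h^\gamma)]$ uniformly. Hence
$$
\frac{dM_j}{dP_0}=\frac{\lambda^jh^df_X(0)}{\kappa}\,[1+O(h^\gamma)],\qquad j=1,2 .
$$
This proves (i), (iii) and the uniform bound in (ii).

It remains to bound, in $L^2(P_0)$,
$$
B_h=\frac{\int K(u)f_X(hu)(\ell_{hu}-1)\,du}{\int K(u)f_X(hu)\,du}.
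$$
The denominator is bounded away from zero. Write $\ell_x-1=A(x)+R(x)$ and $f_X=A_X+R_X$, where $A$ and $A_X$ are the polynomials in A4 and A2. Then
$$
f_X(\ell_x-1)=A_XA+R_XA+f_XR .
$$
Since $A$ has no constant term, the last two terms have norms $O(\|x\|^{s_X+1})$ and $O(\|x\|^s)$. The polynomial $A_XA$ has no constant term either. Its terms of degree below $b$ integrate to zero by A5, and the others contribute $O(h^b)$. $\blacksquare$

## C Theorem 3 proof

By Lemma 2(iii) and the condition on $h$, we have $M_2\le M_1$. The first bound in (i) follows from Theorem 1(i), since MSE is squared bias plus variance.

For the second bound, let $Q_0=\pi P_0+(1-\pi)\delta_\varnothing$ and $\beta=\|B_h\|_{L^2(P_0)}$. Define $T$ and $u$ as in Appendix A, but now take $\bar g=\int g\,dQ_0$ and $\sigma^2=\operatorname{Var}_{Q_0}(g)$. Then
$$
\sigma^2\ge\pi\operatorname{Var}_{P_0}(u),\qquad \sigma^2\ge\pi(1-\pi)\int|u|^2dP_0 .
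$$
Since $\int B_h\,dP_0=0$, the Cauchy–Schwarz inequality gives
$$
|E\,Tg-\bar g|=\pi\Big|\int uB_h\,dP_0\Big|\le\sqrt\pi\,\beta\sigma .
$$
Lemma 2(iii) gives
$$
\operatorname{Var}(Tg)\le\int|u|^2dM_2\le\rho_0\sigma^2,\qquad \rho_0\equiv\frac{\lambda(1+Ch^\gamma)}{1-\pi}.
$$
Because $\pi\le Ch^d$, the condition on $h$ ensures $\rho_0\le(1+\lambda)/2$. Using Cauchy–Schwarz once more,
$$
E|Tg|^2\le\big(|\bar g|+\sqrt\pi\beta\sigma\big)^2+\rho_0\sigma^2
\le\Big(1+\frac{\pi\beta^2}{1-\rho_0}\Big)\big(|\bar g|^2+\sigma^2\big).
$$
Apply this in each of the $n$ coordinates to $\varphi-\theta$. Since $T$ preserves constants,
$$
E|\varphi^q-\theta|^2\le\exp\Big(\frac{2k\beta^2}{1-\lambda}\Big)E|\varphi_{P_0}-\theta|^2 .
$$
Lemma 2(ii) completes (i).

For (ii), Markov's inequality gives
$$
\Pr(t\notin\hat{\mathcal C})\le4E(1-\varphi_t^q)^2,\qquad \Pr(t\in\hat{\mathcal C})\le4E(\varphi_t^q)^2 .
$$
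Apply (i) with $\theta=1$ and $\theta=0$, and use $x^2\le x$ on $[0,1]$. $\blacksquare$

## D Theorem 4 and Corollary 5 proofs

**Theorem 4**

By Lemma 2, $M_2\le\rho M_1$ and $|q_i|\le\rho$ for $\rho=C\lambda\le1$. Write
$$
U=\varphi^q,\qquad \psi_h=EU=E\varphi_{P^{(h)}},\qquad \psi=E\varphi_{P_0}.
$$
The one-coordinate laws of the two ideal samples have chi-squared divergence $\pi\beta^2$. The samples are therefore within
$$
\min\Big\{1,\ \tfrac12\big(e^{k\beta^2}-1\big)^{1/2}\Big\}\le\sqrt k\,\beta
$$
of each other in TV. Thus $|\psi_h-\psi|\le C\sqrt k\,h^b$, and only the effect of truncation remains.

Theorem 1(i) gives $\operatorname{Var}(U)\le\rho\psi_h(1-\psi_h)$. If $\psi_h\in\{0,1\}$, then $U$ is constant and truncation has no effect. Otherwise,
$$
(-U)_+\le\frac{(U-\psi_h)^2}{4\psi_h},\qquad (U-1)_+\le\frac{(U-\psi_h)^2}{4(1-\psi_h)} .
$$
Both have expectation at most $\rho/4$. Since $\tilde\varphi-U=(-U)_+-(U-1)_+$, we obtain $|E\tilde\varphi-\psi_h|\le\rho/4$. This proves the first claim.

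For the second claim we may assume $|\psi_h-\psi|\le t\equiv\epsilon/2$, because otherwise the bound is trivial for large $C$. Take $r=t^2/(17^2e^2\rho)$, which is at least two when $\lambda$ is small. Truncation is active only if $|U-\psi_h|>t$. By Theorem 1(ii),
$$
E|\tilde\varphi-U|\le t^{1-r}E|U-\psi_h|^r\le t^{1-r}\big(17\sqrt{r\rho}\big)^r=te^{-r}\le e^{-c/\lambda}.\qquad\blacksquare
$$

**Corollary 5**

Average the cited unconditional result over the binomial sample size. That size is below $k/2$ with probability at most $e^{-k/8}$. So Hutson's CI on the ideal sample from $P_0$ has CPE $O(k^{-1})$, and the calibrated CI has CPE $O(k^{-3/2}\log^3k)$.

In particular, ideal coverage is eventually bounded away from zero and one. The second bound of Theorem 4 then adds $C\sqrt k\,h^b$ and a term that is $O(n^{-2})$ for small $c_0$. Finally, substitute $k\asymp n'h^d$ and the stated bandwidths. $\blacksquare$

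## E Theorem 6 proof

**Upper bounds in (i) and (ii)**

The uniform design satisfies A2 for every $s_X$, so we may take $b=s$. Extend a test on $m$ outcomes to all sample sizes by applying it to the first $m$, and returning $1/2$ if there are fewer. Choose $h$ so that $k=2m$, which gives $h\asymp(m/(\lambda n))^{1/d}$. The ideal sample has fewer than $m$ members with probability at most $e^{-m/4}$.

For (i), $\Delta_{\rm test}$ is nondecreasing in $m$, so we may assume $m\to\infty$. Theorem 4 bounds the error by
$$
C\Big[\sqrt m\,\big(m/(\lambda n)\big)^{s/d}+\lambda\Big]+e^{-m/4}.
$$
If $m=o(n^{2s/(2s+d)})$, this tends to zero when $\lambda\to0$ slowly enough.

For (ii), use the second bound of Theorem 4 with $\epsilon=1/4$. Take $\lambda$ to be a small enough multiple of $1/\log n$ that $e^{-c/\lambda}\le n^{-s/d}$. For large $n$ we also have $e^{-m/4}\le n^{-s/d}$.

**Lower bounds in (i) and (ii)**

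By monotonicity it suffices to consider $m\le n$. Let $\chi$ be infinitely differentiable, take values in $[0,1]$, equal one near zero, and vanish outside $[-1,1]^d$. Let $Y\in\{1,2\}$ with
$$
P_x^\pm(Y=1)=\tfrac12\pm a\chi(x/\tau),\qquad \tau=c_1(m/n)^{1/d},\qquad a=c\min\{\tau^s,m^{-1/2}\}.
$$
Since $|\chi(u)-1|\le C\|u\|^s$, both laws belong to $\mathcal P$ for small $c$, with all $\zeta_v=0$. The Kullback–Leibler divergence between the two data laws is at most $Cn\tau^da^2$. Their TV distance is therefore at most $Cc_1^{d/2}a\sqrt m$.

Let $S_m$ be the number of ones minus the number of twos in $m$ ideal draws, and take $\varphi=\frac12+\frac14\operatorname{sign}(S_m)$. Under a common mean $\mu$ for the $m$ signs, with $|\mu|\le1/(2\sqrt m)$,
$$
\frac{d}{d\mu}E\operatorname{sign}(S_m)\ge\frac m2\Pr(|S_{m-1}|\le1)\ge c\sqrt m .
$$
The last step is the usual bound on a central binomial probability. Hence the two ideal expectations of $\varphi$ differ by at least $c_2a\sqrt m$, with $c_2$ absolute.

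The expectations of any test on the data differ by at most the TV distance. For small $c_1$, this gives
$$
\Delta_{\rm test}\ge\Delta^\circ_{\rm test}\ge\tfrac12\big(c_2-Cc_1^{d/2}\big)a\sqrt m\ge c\min\big\{1,\ \sqrt m\,(m/n)^{s/d}\big\}.
$$

**Part (iii)**

Let $M$ be a multiple of four. Partition $\{1,\dots,M\}$ uniformly at random into four equal classes, indexed by *types* $(\omega,\omega')\in\{-1,1\}^2$. Write $(\omega(y),\omega'(y))$ for the type of $y$, and set
$$
P_x(\{y\})=M^{-1}\big(1+\omega(y)/2\big)\big(1+a\,\omega'(y)|x|^2\big),\qquad a=1/(2d).
$$
These probabilities sum to one, and $\ell_x=1+a\omega'|x|^2$. Every partition thus gives a member of $\mathcal P$ that is quadratic in $x$.

Put $h=(m/n)^{1/d}$, $c_3=8^{-1/d}$ and $t=ac_3^2mh^2/8$. The hypothesis on $m$ says that $t/\sqrt m\to\infty$. Let $\mathcal E$ be the event that $y_1,\dots,y_m$ are distinct elements of $\{1,\dots,M\}$ and
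$$
\sum_l\omega(y_l)\ge3m/8,\qquad \sum_l\omega'(y_l)\le t .
$$
We let $M\to\infty$ first, and then $n\to\infty$.

Under $P_0^m$, ties have vanishing probability, and the signs $\omega$ and $\omega'$ have means $1/2$ and $0$. By Chebyshev's inequality, $\mathcal E$ has probability tending to one.

Now fix a rule $G$, and average over the partition. We can generate $Y_i$ by first drawing its type, whose components are independent with means $1/2$ and $a|X_i|^2$, and then choosing uniformly within that class. The $Y_i$ are distinct except with probability $2n^2/M$. Given distinctness, symmetry makes them a uniformly random sequence of distinct labels, whatever their types and covariates. Given the observed labels and their types, the types of any $m$ unobserved labels are within $O(m(n+m)/M)$ in TV of being iid uniform.

Consequently, up to an error that vanishes as $M\to\infty$ uniformly in $G$, the following holds conditionally on the data and on an output with distinct entries in $\{1,\dots,M\}$. The types of the entries are independent. An entry equal to $Y_i$ has mean type $(1/2,\ a|X_i|^2)$, and an unobserved entry has mean type $(0,0)$.

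If at most $m/2$ entries were observed, then $\sum_l\omega(y_l)$ has mean at most $m/4$ and variance at most $m$. So $\mathcal E$ has conditional probability at most $64/m$.

Suppose instead that more than $m/2$ entries were observed. The number of $X_i$ with $|X_i|\le c_3h$ is binomial with mean at most $m/8$. It is therefore at most $m/4$ with probability tending to one. On that event, $\sum_l\omega'(y_l)$ has mean at least
$$
(m/4)\,a\,c_3^2h^2=2t
$$
and variance at most $m$. So $\mathcal E$ has conditional probability at most $m/t^2\to0$.

Thus, averaged over partitions, the probabilities of $\mathcal E$ under $P_0^m$ and under $G$ differ by $1-o(1)$, uniformly in $G$. Some partition attains at least this difference, and so $\Delta_{\rm sample}(n,m)\to1$. $\blacksquare$
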